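# Beyond Modal Ranking: The Price of an Unknown Bi-Invariant Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given enough votes, the modal ranking rule recovers the ground truth under noise that is monotone in any distance metric. We ask how many votes a rule needs when the metric is unknown. We consider neutral noise on $m$ alternatives in which the truth is at least twice as likely as any other ranking, and different truths give vote distributions at total variation distance at least a constant $\varepsilon\in(0,1)$. If the metric is known only to be neutral, modal ranking is optimal up to a constant factor, at $\Theta(m!\,m\log m)$ votes. If the metric is known to be bi-invariant, the optimum is $\exp((\frac14+o(1))\ln^2m)$ for every $\varepsilon<5/6$, and is polynomially bounded for $\varepsilon\ge5/6$. A single rule attains both bi-invariant upper bounds while remaining accurate in the limit for all metrics.

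## 1. Introduction

When a crowd ranks alternatives by quality, its votes can be treated as noisy copies of a true ranking. The designer may be confident that rankings closer to the truth are more likely, without knowing which notion of closeness applies. Caragiannis, Procaccia, and Shah (2014) showed that this is enough in the limit. The *modal ranking* rule, which returns the most frequent vote, eventually finds the truth for every distance metric. No other rule in a broad family does so.

This guarantee does not say how large the crowd must be. The modal ranking rule cannot succeed until some voter reports the truth exactly, which may take about $m!$ votes even when each vote is highly informative. The uniqueness theorem does not show that such a wait is necessary, since a better rule could lie outside the family it covers. We therefore ask:

> *How far can the number of votes be reduced without giving up robustness to an unknown metric?*

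### 1.1 Overview of Results

A finite-sample guarantee requires some signal. We consider noise models that are *neutral*, meaning that they ignore the names of the alternatives. We assume that they are *peaked*: the truth is at least twice as likely as any other ranking. We also assume that they are *$\varepsilon$-separated*: different truths give vote distributions at total variation distance at least a constant $\varepsilon$.

The answer depends on the symmetries of the metric. A *neutral* metric ignores the names of the alternatives. A *bi-invariant* metric also treats all positions alike, as the Hamming and Cayley distances do.

| What is known about the metric | Optimal number of votes | Source |
|---|---|---|
| Nothing, or that it is neutral | $\Theta(m!\,m\log m)$ | Theorem 3 |
| That it is bi-invariant, with $\varepsilon<5/6$ | $\exp((\frac14+o(1))\ln^2m)$ | Theorems 1 and 2 |
| That it is bi-invariant, with $\varepsilon\ge5/6$ | $O(m^5\log m)$ | Theorem 2 |
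| The bi-invariant metric itself | $O(m\log m)$ | Proposition 1 |

Our main result is the second row, together with its abrupt end at $5/6$. Every bi-invariant metric, taken alone, admits a rule that uses $O(m\log m)$ votes. Below the threshold, no rule handles all of them with polynomially many. We determine the optimum $N_{\mathrm{bi}}$ to second order: for fixed $0<\varepsilon<5/6$,

$$\ln N_{\mathrm{bi}}(m,\varepsilon)=\frac14\ln^2m+\left(\frac{\Phi^{-1}(1-6\varepsilon/5)}{\sqrt{12}}+o(1)\right)\ln^{3/2}m,\tag{1}$$

where $\Phi$ is the standard normal distribution function.

The upper bounds in the middle rows come from one rule, the *symmetry rule*. It does not know $\varepsilon$, and it is accurate in the limit for every metric. On the models of the second row, modal ranking needs $\Omega(m!)$ votes (Corollary 1).

The constant $5/6$ has a combinatorial origin. Multiplication by a 3-cycle preserves the cycle type of about one sixth of all permutations, and bi-invariant noise depends only on the cycle type of the error. Noise that imitates the uniform distribution therefore wastes a sixth of its votes when two candidate truths differ by a 3-cycle.

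### 1.2 Related Work

The closest work is that of Caragiannis et al. (2014), whose model we use. The same authors had earlier introduced monotone noise and obtained logarithmic sample complexity for the Mallows model (Caragiannis et al., 2013). Caragiannis, Kaklamanis, Karanikolas, and Krimpas (2020) proved a uniqueness theorem for committees, which also concerns the limit.

The empirical mode is known to be optimal for estimating the mode of an unstructured distribution (see, e.g., Arnal, Cabannes, & Perchet, 2024). What Theorem 3 adds is that neutrality and constant separation do not help.

De, O'Donnell, and Servedio (2018) learn mixtures of rankings under three families of conjugation-invariant noise, with the noise parameters given to the learner. Their quasi-polynomial bounds arise from the number of mixture components. Alimohammadi and Asgari (2025) learn a Mallows model whose distance is unknown within a one-parameter family. We have a single truth and an arbitrary unknown bi-invariant metric, a setting for which we know of no previous sample complexity bounds. It resembles the estimation of a center of symmetry on the real line, where an unknown noise shape costs nothing asymptotically (Stone, 1975).

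Several tools are borrowed. The random perturbation in our lower bound follows a standard idea in uniformity testing (Paninski, 2008). Our statistic combines collision testing (Batu et al., 2013) with kernel two-sample testing (Gretton et al., 2012). The normal quantile in (1) comes from the law of Erdős and Turán (1967).

## 2. Preliminaries

Alternatives and positions are both labeled by $[m]$. A ranking is a permutation in $S_m$ that maps positions to alternatives. Products are composed from right to left, and $e$ is the identity. A *rule* maps each finite sequence of votes to a distribution over rankings. Throughout, $m\ge5$, and asymptotic notation refers to $m\to\infty$ with $\varepsilon$ fixed.

**Permutations.** Let $u$, $u_+$, and $u_-$ be the uniform distributions on all, even, and odd permutations. For a signed measure $\nu$, let $a\nu b$ be its image under $x\mapsto axb$.

Write $x\sim y$ if $x$ and $y$ are conjugate, that is, have the same cycle type. A *class function* is constant on conjugacy classes. For $x$ in a class $C$, put $z(x)=z(C)=1/u(C)$. The class of $x$ is contained in the product of the classes of $g^{-1}$ and $gx$. Hence

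$$z(gx)\le m^j z(x)\qquad\text{if $g$ is a $j$-cycle.}\tag{2}$$

**Noise models.** A noise model $G$ assigns a distribution $G(\sigma^*)$ to each truth $\sigma^*$, and votes are drawn independently from it. The model is *$d$-monotone* if $x$ is at least as likely as $y$ under $G(\sigma^*)$ exactly when $d(x,\sigma^*)\le d(y,\sigma^*)$. A rule is *monotone-robust* for $d$ if, for every $d$-monotone model and every truth, its success probability tends to one with the number of votes.

A model is *neutral* if $G(\sigma^*)=\sigma^*p$ for a single *error distribution* $p$. A metric is *neutral* if $d(gx,gy)=d(x,y)$ for all $g,x,y$, and *bi-invariant* if also $d(xg,yg)=d(x,y)$. A *bi-invariant model* is a neutral model that is monotone in some bi-invariant metric.

**Lemma 1.** *If $e$ is the unique mode of $p$ and $p(x)=p(x^{-1})$ for all $x$, then the model defined by $p$ is monotone in a neutral metric. A neutral model is bi-invariant if and only if $p$ is a class function with unique mode $e$.*

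*Proof.* Set $d(x,y)=2-p(x^{-1}y)$ for $x\ne y$. This function is symmetric with values in $[1,2]$, so it defines a metric. The metric is neutral, and the model is $d$-monotone. If $p$ is a class function, then $p(x)=p(x^{-1})$ and $d$ is bi-invariant.

Conversely, bi-invariance gives $d(gxg^{-1},e)=d(x,e)$. Monotonicity then makes $p$ a class function with unique mode $e$. ■ (Proof of Lemma 1)

**Sample complexity.** A neutral model is *peaked* if $p(e)\ge2p(x)$ for all $x\ne e$. It is *$\varepsilon$-separated* if $G(\sigma)$ and $G(\tau)$ have total variation distance at least $\varepsilon$ whenever $\sigma\ne\tau$. Equivalently,

$$\sum_x\big(p(x)-p(gx)\big)_+\ge\varepsilon\qquad\text{for all }g\ne e.\tag{3}$$

Let $N_{\mathrm{bi}}(m,\varepsilon)$ be the least $n$ for which some rule, given $n$ votes, succeeds with probability at least $2/3$ for every truth and every peaked, $\varepsilon$-separated, bi-invariant model.

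## 3. An Unknown Bi-Invariant Metric Costs Quasi-Polynomially Many Votes

This section proves the lower bound in (1). For real $t$, put

$$Z_t=\exp\Big(\tfrac12\ln^2m+\tfrac{t}{\sqrt3}\ln^{3/2}m\Big),\qquad \alpha_t=1-\Phi(t).$$

**Theorem 1.** *Fix $\varepsilon>0$ and $t$ with $\varepsilon<\frac56\alpha_t$. For every rule and every $n\le\sqrt{Z_t}/m^2$, there are a peaked, $\varepsilon$-separated, bi-invariant model and a truth on which the rule succeeds with probability $o(1)$ from $n$ votes. The bound is uniform in the rule and in $n$, and the model satisfies $p(e)=O(1/m!)$.*

We will delete most of the small conjugacy classes from the uniform distribution and increase the weight of the surviving ones. The change is essentially invisible until two errors fall in the same small class. The difficulty is to verify (3) for every $g$. For this we need the following lemma, which is proved in the appendix.

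**Lemma 2.** *Fix $t$.*

*(a) Uniformly over $g\ne e$, we have $u\{x:z(x)>Z_t,\ gx\not\sim x\}\ge\frac56\alpha_t-o(1)$.*

*(b) If $g$ is a 3-cycle, then $u_\pm\{x:z(x)>Z_t,\ gx\not\sim x\}\le\frac56\alpha_t+o(1)$.*

*(c) If $g$ is a 3-cycle and $m$ is large, then $u_\pm\{x:gx\not\sim x\}\le\frac56-\frac1{2m}$.*

We also need a concentration bound.

**Lemma 3.** *Let $R\subseteq S_m$ be partitioned into blocks of $u$-measure at most $1/Z$. Let $\beta(g)$ be the $u$-measure of the set of $x\in R$ for which $gx$ is outside the block of $x$. Form $B\subseteq R$ by including each block independently with probability $1/L$, and put $\eta=m/\sqrt Z$. With probability $1-o(1)$,*

$$\Big|u(B)-\frac{u(R)}L\Big|\le\eta,\qquad u\{x\in B:gx\notin B\}\ge\frac{L-1}{L^2}\beta(g)-\eta\quad\text{for all }g.$$

*Proof.* The mean of $u(B)$ is $u(R)/L$, and the mean of $u\{x\in B:gx\notin B\}$ is at least $(L-1)\beta(g)/L^2$. Changing the decision on a block $C$ changes either quantity by at most $2u(C)$, and $\sum_C(2u(C))^2\le4/Z$. By the bounded differences inequality (McDiarmid, 1989), each one-sided deviation of size $\eta$ has probability at most $\exp(-m^2/2)$. There are $m!+2$ such events. ■ (Proof of Lemma 3)

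*Proof of Theorem 1.* We construct a random model, check its separation, and bound the success probability.

**Step 1:** Choose a constant $L>1$ with $(1-1/L)^2\frac56\alpha_t>\varepsilon$. Apply Lemma 3 with $Z=Z_t$ to $R=\{x:z(x)>Z_t\}$, partitioned into conjugacy classes. Call $B$ *good* if it satisfies the conclusion of the lemma. Set $f(e)=2L$, and for $x\ne e$ set

$$f(x)=\begin{cases}L&x\in B,\\0&x\in R\setminus B,\\1&x\notin R.\end{cases}$$

Let $c=\mathbb E_uf$ and $p=fu/c$. This model is peaked, and it is bi-invariant by Lemma 1. For good $B$ we have $c=1+O(\eta)$, so $p(e)=O(1/m!)$. Since $n\eta\le1/m$, we also have $c^{-n}\le2$ for large $m$.

**Step 2:** If $x\in B$, $gx\notin B$, and $gx\ne e$, then $f(x)-f(gx)\ge L-1$. For good $B$, the sum in (3) is therefore at least

$$\frac{L-1}{c}\Big(\frac{L-1}{L^2}\beta(g)-\eta-\frac1{m!}\Big)\ge\Big(1-\frac1L\Big)^2\frac56\alpha_t-o(1),$$

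by Lemma 2(a). For large $m$, this exceeds $\varepsilon$ for all $g\ne e$.

**Step 3:** Choose a ranking $\sigma^*$ that the rule outputs with probability at most $1/m!$ on $n$ uniform votes. This choice does not depend on $B$. Let $a(x_1,\dots,x_n)$ be the probability that the rule outputs $\sigma^*$ on the votes $\sigma^*x_1,\dots,\sigma^*x_n$. Then $\mathbb E_{u^n}a\le1/m!$.

Call $(x_1,\dots,x_n)$ *fresh* if no entry is $e$ and no two entries lie in the same class inside $R$. For good $B$, each such class has $p$-measure $O(1/Z_t)$. A sample from $p^n$ thus fails to be fresh with probability $O(n/m!+n^2/Z_t)=o(1)$. The success probability at $\sigma^*$ is at most

$$o(1)+2\,\mathbb E_{u^n}\Big[a\cdot\mathbb I[\text{fresh}]\prod_{i=1}^nf(x_i)\Big].\tag{4}$$

Now fix a fresh tuple and average over all $B$. The values $f(x_i)$ are independent with mean one, so the expectation in (4) has average at most $1/m!$. It is nonnegative, and $B$ is good with probability at least $1/2$. Hence some good $B$ makes it at most $2/m!$. ■ (Proof of Theorem 1)

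The rules singled out by the uniqueness theorem do much worse on these models. Theorem 1 of Caragiannis et al. (2014) states that a generalized scoring rule with no holes is monotone-robust for all metrics exactly when it returns the most frequent vote whenever that vote is unique.

**Corollary 1.** *Fix $0<\varepsilon<5/6$. There is a peaked, $\varepsilon$-separated, bi-invariant model on which modal ranking needs $\Omega(m!)$ votes. On this model, for some $n=\Theta(\sqrt{m!})$, every generalized scoring rule with no holes that is monotone-robust for all metrics errs with probability at least $1/4-o(1)$.*

*Proof.* Take a model from Theorem 1. The truth appears among $n$ votes with probability $O(n/m!)$, which proves the first claim.

Let $Y$ count pairs of identical votes. Since $\sum_xp(x)^2=\Theta(1/m!)$, we can choose $n=\Theta(\sqrt{m!})$ with $\mathbb EY\to1/2$. Then

$$\mathbb E[Y(Y-1)]\le(\mathbb EY)^2+n^3\sum_xp(x)^3=\tfrac14+o(1).$$

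Thus $\Pr[Y=1]\ge\mathbb EY-\mathbb E[Y(Y-1)]\ge1/4-o(1)$. When $Y=1$, the rule returns the repeated vote, whereas the truth is absent with probability $1-o(1)$. ■ (Proof of Corollary 1)

## 4. Can a Robust Rule Match the Lower Bound?

We now construct a rule that looks for a center of symmetry of the votes. For a ranking $\tau$ and a transposition $g$, define the involution

$$T_{\tau,g}(x)=\tau g\tau^{-1}xg.$$

It sends $\tau y$ to $\tau(gyg)$. In a bi-invariant model with truth $\tau$, it therefore preserves the vote distribution.

To test this invariance, fix an integer $0\le Z\le m!$ and call a class $C$ *large* if $z(C)\le m^3Z$. Let

$$\psi_Z(x)=\mathbb I[z(x)>Z]\cdot\Pr_h[hx\not\sim x],$$

where $h$ is a uniform 3-cycle. Let $\Psi_Z(x)$ be the vector with a coordinate $\sqrt{z(C)}\,\mathbb I[x\in C]$ for each large class $C$, and one further coordinate $\psi_Z(x)$. Then $\Psi_Z$ is a class function, and

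$$0\le\langle\Psi_Z(x),\Psi_Z(y)\rangle\le W:=m^3Z+1.\tag{5}$$

A *test for $\tau$* is a triple $(g,\sigma,Z)$ consisting of a transposition, a ranking, and such an integer. It assigns to each vote $x$ the vector

$$D(x)=\Psi_Z(\sigma^{-1}x)-\Psi_Z(\sigma^{-1}T_{\tau,g}(x)).$$

**Definition 1 (Symmetry Rule).** Given $n$ votes, let $K=\lceil50\ln(n\cdot m!)\rceil$ and $s=\lfloor n/(2K)\rfloor$.

1. Randomly form $2K$ disjoint groups of $s$ votes, arranged in $K$ pairs.
2. Call a pair *positive* for a test if the two group averages of $D$ have positive inner product. *Reject* $\tau$ if some test for $\tau$ has more than $0.7K$ positive pairs.
3. If exactly one ranking is not rejected, return it. Otherwise, or if $s=0$, return a most frequent vote, breaking ties uniformly.

**Theorem 2.** *The symmetry rule is monotone-robust for all metrics. For fixed $\varepsilon$ and large $m$, it succeeds with probability at least $1-1/m!$ on every $\varepsilon$-separated bi-invariant model whenever $n\ge n_0$, where*

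- *$n_0=O(\sqrt{Z_t}\,m^{9/2}\log m)$ for any fixed $t$ with $\frac56\alpha_t<\varepsilon$;*
- *$n_0=O(m^5\log m)$ if $\varepsilon=5/6$;*
- *$n_0=O(m^3\log m)$ if $\varepsilon>5/6$.*

The model need not be peaked here. Equation (1) follows from Theorems 1 and 2 by letting $t$ approach $\Phi^{-1}(1-6\varepsilon/5)$ from below and from above.

We first show that every wrong ranking has a test with a substantial mean. Fix $Z$, write $|\cdot|$ for the Euclidean norm, and define two seminorms on signed measures:

$$\|\nu\|=\Big|\sum_x\nu(x)\Psi_Z(x)\Big|,\qquad\|\nu\|_*=\max_{a\in S_m}\|a\nu\|.$$

The first is invariant under conjugation, so $\|a\nu b\|=\|ba\nu\|$. The second is consequently invariant under both left and right multiplication.

**Lemma 4.** *Let $p$ be the error distribution of an $\varepsilon$-separated bi-invariant model, and let $\bar p$ be the average of $ap$ over even $a$. Put*

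$$\delta=\|p-\bar p\|_*,\qquad\gamma=\tfrac13\big(\varepsilon-\max\nolimits_\pm\mathbb E_{u_\pm}\psi_Z\big).$$

*Then $\delta\ge\gamma$. If the truth is $e$, every $\tau\ne e$ has a test $(g,\sigma,Z)$ with $|\mathbb ED|\ge\delta/(2m)$.*

*Proof.* The distribution $\bar p$ is a mixture of $u_+$ and $u_-$, so $\nu=p-\bar p$ is a class function. Apply (3) to a 3-cycle $h$, and split the sum according to $z(x)$.

If $z(x)\le Z$, both $x$ and $hx$ lie in large classes by (2). Also $\bar p(x)=\bar p(hx)$. These terms contribute at most

$$2\sum_{C\text{ large}}|\nu(C)|\le2\Big(\sum_C\frac1{z(C)}\Big)^{1/2}\Big(\sum_{C\text{ large}}z(C)\nu(C)^2\Big)^{1/2}\le2\delta.$$

Terms with $hx\sim x$ vanish, so the rest contribute at most $p\{x:z(x)>Z,\ hx\not\sim x\}$. This probability is the same for all 3-cycles. It therefore equals $\mathbb E_p\psi_Z$, which is at most $\mathbb E_{\bar p}\psi_Z+\delta$. Adding the two bounds gives $\delta\ge\gamma$.

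Next let $\Lambda(a)=\|p-ap\|_*$. The invariances of $p$ and of the seminorm give

$$\Lambda(ab)\le\Lambda(a)+\Lambda(b),\qquad\Lambda(bab^{-1})=\Lambda(a).$$

Choose a transposition $g$ that does not commute with $\tau$. Since $gpg=p$, the image of $p$ under $T_{\tau,g}$ is $wp$, where $w=\tau g\tau^{-1}g$. This is a product of two distinct transpositions, so it is a 3-cycle or a double transposition.

Every even permutation is a product of at most $m$ 3-cycles. For $m\ge5$, every 3-cycle is a product of two double transpositions. Hence $\Lambda(a)\le2m\Lambda(w)$ for all even $a$, and averaging gives $\delta\le2m\Lambda(w)$. Finally, choose $\sigma$ with $\|\sigma^{-1}(p-wp)\|=\Lambda(w)$. ■ (Proof of Lemma 4)

*Proof of Theorem 2.* Steps 1–3 prove the finite-sample bounds, and Step 4 proves robustness. The rule commutes with renaming alternatives, so in Steps 1–3 we take the truth to be $e$. Fix $Z$ with $\gamma>0$, and suppose that

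$$s\ge1600\,m^2\sqrt W/\gamma^2.\tag{6}$$

**Step 1:** Consider a test for the truth. The map $T_{e,g}$ preserves $p$ and changes the sign of $D$. The two group averages are thus independent and symmetric about zero, so each pair is positive with probability at most $1/2$.

**Step 2:** For $\tau\ne e$, take the test from Lemma 4. Let $\mu$ and $\Sigma$ be the mean and covariance of $D$. The inner product of two group averages has mean $|\mu|^2$ and variance

$$\frac{2\mu^\top\Sigma\mu}{s}+\frac{\|\Sigma\|_F^2}{s^2}\le(2\rho+\rho^2)|\mu|^4,\qquad\text{where }\rho=\frac{\|\Sigma\|_F}{s|\mu|^2}$$

and $\|\cdot\|_F$ is the Frobenius norm.

Let $M_1$ and $M_2$ be the means of $\Psi_Z\Psi_Z^\top$ under $\sigma^{-1}p$ and $\sigma^{-1}wp$. Then $0\preceq\Sigma\preceq2M_1+2M_2$. For independent $X,X'$ from the distribution defining $M_i$, (5) gives

$$\|M_i\|_F^2=\mathbb E\big[\langle\Psi_Z(X),\Psi_Z(X')\rangle^2\big]\le W\,\mathbb E\langle\Psi_Z(X),\Psi_Z(X')\rangle\le W\|p\|_*^2.$$

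Every translate of $\bar p$ is at most $2u$ pointwise, so $\|\bar p\|_*^2\le1+\sum_C4/z(C)=5$. It follows that $\|p\|_*\le\delta+3$ and $\|\Sigma\|_F\le4\sqrt W(\delta+3)$. Using Lemma 4, $\gamma\le1$, and (6),

$$\rho\le\frac{16m^2\sqrt W(\delta+3)}{s\delta^2}\le\frac{64m^2\sqrt W}{s\gamma^2}\le\frac1{25}.$$

By Chebyshev's inequality, each pair is positive with probability at least $0.9$.

**Step 3:** The $K$ pairs are independent. By Hoeffding's inequality, each test in Steps 1 and 2 falls on the wrong side of $0.7K$ with probability at most $\exp(-0.08K)\le(m!)^{-4}$. There are at most $(m!)^3$ such tests. With probability at least $1-1/m!$, the truth is therefore the only ranking not rejected.

Provided $\gamma\ge1/(6m)$, the logarithm of the right side of (6) is $O(m\log m)$. Condition (6) then holds for all $n\ge n_0$, where $n_0=O(\sqrt W\gamma^{-2}m^3\log m)$. It remains to choose $Z$.

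If $\frac56\alpha_t<\varepsilon$, take $Z=\lfloor Z_t\rfloor$. By Lemma 2(b), $\gamma$ is bounded below by a positive constant, which gives the first bound. If $\varepsilon\ge5/6$, take $Z=0$. Then $W=1$, and Lemma 2(c) gives $\gamma\ge\frac13(\varepsilon-\frac56+\frac1{2m})$, which gives the other two bounds.

**Step 4:** Fix $m$, any metric $d$, and any $d$-monotone model, neutral or not. The truth $\sigma^*$ is the unique mode of $P=G(\sigma^*)$.

For $\tau\ne\sigma^*$, choose a transposition $g$ that does not commute with $\tau^{-1}\sigma^*$. Then $T_{\tau,g}(\sigma^*)\ne\sigma^*$. In the test $(g,\sigma^*,m!)$, the coordinate of $\mathbb ED$ for the class $\{e\}$ is

$$\sqrt{m!}\,\big(P(\sigma^*)-P(T_{\tau,g}(\sigma^*))\big)>0.$$

As $n\to\infty$, both $s$ and $K$ tend to infinity. By the law of large numbers, each pair is positive with probability tending to one. All wrong rankings are thus rejected with probability tending to one. The rule then returns either $\sigma^*$ or a most frequent vote, and the latter also equals $\sigma^*$ with probability tending to one. ■ (Proof of Theorem 2)

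## 5. Optimality of Modal Ranking for Neutral Metrics

The improvement in Section 4 uses symmetry among positions. Symmetry among alternatives alone allows no improvement beyond a constant factor.

**Theorem 3.** *On every peaked neutral model, modal ranking succeeds with probability at least $2/3$ from $n\ge12\,m!\ln(3\,m!)$ votes. Conversely, fix $\varepsilon\in(0,1)$. Any rule needs $\Omega(m!\,m\log m)$ votes to succeed with probability $2/3$ on all peaked, $\varepsilon$-separated, neutral models that are monotone in some neutral metric.*

*Proof.* For the upper bound, let the truth be $e$, fix $x\ne e$, and draw $X$ from $p$. Since $p(x)\le p(e)/2$ and $p(e)\ge1/m!$,

$$\mathbb E\big[(\sqrt2)^{\mathbb I[X=x]-\mathbb I[X=e]}\big]\le1-\big(\tfrac32-\sqrt2\big)p(e)\le1-\frac1{12\,m!}.$$

By Markov's inequality, $x$ is at least as frequent as $e$ with probability at most $\exp(-n/(12\,m!))$. A union bound over $x$ proves the claim.

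For the lower bound, choose a constant $L>3$ with $(1-1/L)(1-3/L)>\varepsilon$. Put $k=\lfloor m/L\rfloor$, and let $H$ consist of the permutations that fix every point outside $[k]$. Partition $S_m$ into the blocks $\{hx^{\pm1}h^{-1}:h\in H\}$. For large $m$, each has measure at most $2k!/m!\le m^{-4}$.

We claim that $\beta(g)\ge1-3/L-O(1/m)$ for all $g\ne e$. Let $x$ be uniform and fix a point $a$ moved by $g$. There are two ways for $gx$ to lie in the block of $x$.

1. Suppose $gx=hxh^{-1}$ for some $h\in H$. Except with probability $2/L$, both $x^{-1}(a)$ and $x(a)$ lie outside $[k]$. Evaluating $(gx)^2=hx^2h^{-1}$ at $x^{-1}(a)$ then gives $g(x(g(a)))=x(a)$. This has probability at most $1/(m-1)$.
2. Suppose $gx=hx^{-1}h^{-1}$ for some $h\in H$. Except with probability $1/L$, the point $x^{-1}(m)$ lies outside $[k]$. Then $g(x(m))=x^{-1}(m)$, which has probability $O(1/m)$.

This proves the claim. Take $B$ satisfying Lemma 3 with $R=S_m$ and $Z=m^4$. Put $B'=B\cup H$ and $b=|B'|=(1+o(1))m!/L$. Let $I=\{\tau\in H:\tau^2=e\}$, so $|I|\ge\lfloor k/2\rfloor!$. For $\tau\in I$, define

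$$P_\tau(x)=\frac{\mathbb I[x\in B']+\mathbb I[x=\tau]}{b+1},\qquad p_\tau(y)=P_\tau(\tau y).$$

The map $x\mapsto\tau x^{-1}\tau$ preserves $B'$ and fixes $\tau$, so $p_\tau(y)=p_\tau(y^{-1})$. By Lemma 1, $p_\tau$ defines a peaked model that is monotone in a neutral metric. Its vote distribution at truth $\tau$ is $P_\tau$.

For $g\ne e$, put $g'=\tau g\tau^{-1}$. The sum in (3) for $p_\tau$ is at least

$$\frac{|\{x\in B:g'x\notin B\}|-|H|}{b+1}\ge\Big(1-\frac1L\Big)\Big(1-\frac3L\Big)-o(1)>\varepsilon.$$

Finally, let $Q$ be uniform on $B'$. On $n$ votes from $Q$, the rule outputs some $\tau\in I$ with probability at most $1/|I|$. Also,

$$\sum_{x\in B'}\frac{P_\tau(x)^2}{Q(x)}=\frac{b(b+3)}{(b+1)^2}\le1+\frac1b.$$

By Cauchy–Schwarz, the success probability under $P_\tau$ is at most $(\exp(n/b)/|I|)^{1/2}$. For this to reach $2/3$, we need $n\ge b\ln(4|I|/9)=\Omega(m!\,m\log m)$. ■ (Proof of Theorem 3)

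## 6. Discussion

Under our signal assumptions, modal ranking is optimal up to a constant factor among all rules if the metric is known only to be neutral. For bi-invariant metrics, the number of votes can be reduced from factorial to quasi-polynomial with no loss of robustness in the limit. For fixed $\varepsilon$, it can be reduced to polynomial exactly when $\varepsilon\ge5/6$.

These are worst-case results for large $m$, and the hard metrics are random constructions. The finite-sample bounds for the symmetry rule do not cover the Kendall tau distance, which is not bi-invariant. We do not claim that the polynomial exponents in Theorem 2 are tight. Finally, the symmetry rule enumerates all rankings, and we do not know whether its guarantees can be achieved in time polynomial in $m$ and the number of votes.

## Appendix

We use three published facts.

- *The Erdős–Turán law.* Let $X_m(y)$ count the cycles of length at most $m^y$ in a uniform permutation. The process $(X_m(y)-y\ln m)/\sqrt{\ln m}$ converges weakly to Brownian motion on $[0,1]$ (DeLaurentis & Pittel, 1985). The sum of the logarithms of the cycle lengths equals $\ln m\int_0^1(X_m(1)-X_m(y))\,dy$. It is therefore asymptotically normal with mean $\frac12\ln^2m$ and variance $\frac13\ln^3m$.
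- *Boccara's (1980) formula.* If $g\in S_j$ has cycle lengths $\lambda_i$ and $c$ is a uniform $j$-cycle, then $gc$ is a $j$-cycle with probability $\int_0^1\prod_i\big(y^{\lambda_i}-(y-1)^{\lambda_i}\big)\,dy$.
- *The LYM inequality* (Lubell, 1966). An antichain $\mathcal A$ of subsets of $[q]$ satisfies $\sum_{A\in\mathcal A}\binom q{|A|}^{-1}\le1$.

If $g\ne e$, Boccara's integral is at most $1/2$. Indeed, every factor has absolute value at most one, and the absolute value of a factor with $\lambda_i\ge2$ integrates to at most $1/2$.

*Proof of Lemma 2.* If $x$ has $c_j$ cycles of length $j$, then $z(x)=\prod_jj^{c_j}c_j!$. Under $u$,

$$\mathbb E\sum_j\ln(c_j!)\le\sum_j\mathbb E[c_j(c_j-1)]\le\sum_jj^{-2}<2.$$

Thus $\ln z$ obeys the same normal law. In particular, $u\{z>Z_t\}=\alpha_t+o(1)$. Moreover, changing $\ln z$ by $o(\ln^{3/2}m)$ changes the event $\{z>Z_t\}$ only on a set of measure $o(1)$. We call this property *stability*.

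Fix $g\ne e$ and a point $v$ in a longest cycle of $g$. Let $U$ be the set of points in the cycle of $x$ through $v$. Let $E$ be the event that $U$ is also the point set of a cycle of $gx$. All estimates below are uniform in $g$.

**Step 1:** We show that $u(\{gx\sim x\}\setminus E)=o(1)$.

The size $\ell=|U|$ is uniform on $[m]$. If $\ell=m$, then $gx\sim x$ implies $E$. Otherwise, condition on $U$ and on $x|_U$, and put $q=m-\ell$.

The known arrows $a\to g(x(a))$, for $a\in U$, divide $[m]$ into some cycles inside $U$ and $q$ directed paths, possibly of one vertex. Each path ends at a point outside $U$. The remaining values of $gx$ link the paths by a uniform permutation in $S_q$.

If $gx\sim x$, then $gx$ has a cycle of length $\ell$. Unless $E$ holds, this cycle is formed from a set of paths with $\ell$ vertices in total. Such sets form an antichain, and a given set of $j$ paths forms a cycle with probability $1/\big(j\binom qj\big)$. Put $J=m^{1/3}$. By the LYM inequality, sets with $j\ge J$ contribute at most $1/J$.

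A set with $j<J$ contains a path with more than $\ell/J$ vertices. There are at most $Jm/\ell$ such paths. Each lies in a cycle of fewer than $J$ paths with probability at most $J/q$. Averaging over $\ell$ gives the bound

$$\frac1J+\frac1m\sum_{\ell=1}^{m-1}\frac{J^2m}{\ell(m-\ell)}=O(m^{-1/3}\log m).$$

**Step 2:** We show that $u(E)\le1/6$.

The event $E$ requires $g(U)=U$. Given such a set $U$, the restriction $x|_U$ is a uniform cycle and $g|_U$ is not the identity. Boccara's formula gives $u(E)\le\frac12u\{g(U)=U\}$.

A given $j$-set containing $v$ equals $U$ with probability

$$\frac{(j-1)!\,(m-j)!}{m!}=\int_0^1y^{j-1}(1-y)^{m-j}\,dy.$$

We can therefore generate $U$ by drawing $y$ uniformly from $[0,1]$ and including each point other than $v$ independently with probability $y$. There are three cases.

- If $g$ has a cycle of length at least three, then $u\{g(U)=U\}\le\int_0^1y^2\,dy=1/3$.
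- If $g$ is a product of at least two disjoint transpositions, then $u\{g(U)=U\}\le\int_0^1y\big(y^2+(1-y)^2\big)\,dy=1/3$.
- If $g$ is a single transposition, then $E$ is impossible by parity.

**Step 3:** We show that

$$u(\{z>Z_t\}\cap E)=\alpha_t\,u(E)+o(1).\tag{7}$$

Let $F$ be the set of points moved by $g$, and let $k=|F|$. There are at least $k/3-1$ disjoint pairs $\{a,g(a)\}$ in $F$ that avoid $v$. If $k>(\ln m)^{1/4}$, then

$$u(E)\le\int_0^1\big(y^2+(1-y)^2\big)^{k/3-1}dy=o(1),$$

and (7) follows.

Suppose that $k\le(\ln m)^{1/4}$. For $a\in F$, its *segment* is the sequence $a,x(a),x^2(a),\dots$, stopped just before the first return to $F$. Let $\pi_x(a)$ be the point of return. If $h$ permutes only points of $F$, then $hx$ has the same segments as $x$, agrees with $x$ outside them, and has $\pi_{hx}=h\pi_x$. Hence $E$ depends only on $\pi_x$: it says that the cycles through $v$ in $\pi_x$ and $g\pi_x$ have the same point set.

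Draw $x$ uniformly, and independently draw a uniform permutation $h$ of $F$. Then $hx$ is uniform, and $\pi_{hx}$ is independent of $x$. Writing $h$ as a product of fewer than $k$ transpositions, (2) gives

$$|\ln z(hx)-\ln z(x)|\le2k\ln m=o(\ln^{3/2}m).$$

Stability now gives (7). Steps 1–3 together prove part (a).

**Step 4:** Let $g$ be a 3-cycle. Then $E$ is the event $\pi_x=g$. It has probability $1/6$ and implies $gx\sim x$.

When $|U|\le m-2$, multiply $x$ on the left by the transposition of the two smallest points outside $U$. This involution reverses parity, preserves $E$, and changes $\ln z$ by at most $2\ln m$. It is defined outside a set of measure $2/m$. By stability, the measures of $\{z>Z_t\}\setminus E$ under $u_+$ and $u_-$ differ by $o(1)$. Their average is $\frac56\alpha_t+o(1)$ by (7). This proves part (b).

**Step 5:** Again let $g$ be a 3-cycle, say with $F=\{1,2,3\}$, and let $\ell_1,\ell_2,\ell_3$ be the segment lengths. They form one of the $\binom m3$ positive triples with sum at most $m$. Each combination of a triple and a return map arises from exactly $(m-3)!$ permutations. If the sum is at most $m-2$, half of these are even.

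When $\pi_x=g$, the $\binom{m-1}2$ triples with sum $m$ give one parity, and the $\binom{m-2}2$ triples with sum $m-1$ give the other. These counts differ by $m-2$, so $u_\pm(E)=1/6+O(m^{-2})$.

When $\pi_x$ is a transposition fixing $i$, the map $g\pi_x$ is a transposition fixing some $j\ne i$. If $\ell_i=\ell_j$, then $gx\sim x$. For each of the three transpositions, there are $m^2/4-O(m)$ such triples with sum at most $m-2$. Therefore

$$u_\pm\{gx\sim x\}\ge\frac16+\frac3{4m}-O(m^{-2}),$$

which proves part (c). ■ (Proof of Lemma 2)

**Proposition 1.** *For every bi-invariant metric $d$, some rule succeeds with probability at least $2/3$ from $n\ge2\varepsilon^{-2}\ln(3\,m!)$ votes on every $\varepsilon$-separated, neutral, $d$-monotone model.*

*Proof.* Say that $\sigma$ beats $\tau$ if more votes are strictly closer to $\sigma$ than are strictly closer to $\tau$. Return the ranking that beats all others, if there is one.

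The probability of $x$ under $G(\sigma)$ is a strictly decreasing function of $d(x,\sigma)$ alone. For $\tau\ne\sigma^*$, the bijection $x\mapsto\sigma^*x^{-1}\tau$ exchanges the distances to $\sigma^*$ and $\tau$. Under $G(\sigma^*)$, the probability of being closer to $\sigma^*$ thus exceeds that of being closer to $\tau$ by exactly the total variation distance between $G(\sigma^*)$ and $G(\tau)$. By Hoeffding's inequality, $\sigma^*$ fails to beat $\tau$ with probability at most $\exp(-n\varepsilon^2/2)$. A union bound over $\tau$ completes the proof. ■ (Proof of Proposition 1)
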